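# Learning Measure Neural Mappings from Logarithmically Small Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transformer defines an operator on probability measures, but it is trained on finite ensembles. We determine how large those ensembles must be. From $J$ examples, each with $n$ input particles and $M\le n$ target particles, a transformer with an analytic activation such as GELU can be learned with risk of order
$$J^{-1}+(nMJ)^{-1/2}+e^{-cn},$$
up to a factor $\log J$. The risk is the mean squared maximum mean discrepancy between population outputs. For a two-block transformer, all three terms are unavoidable for every learning rule, up to the value of $c$. Thus $n=\Theta(\log(1/\varepsilon))$ particles are necessary and sufficient for risk $\varepsilon$. The empirical energy loss and its fair version need order $1/\varepsilon$ particles, and with ReLU activations every rule needs polynomially many. The upper bound comes from a new score, which adds a random imaginary number, one per particle, to the attention logits. One forward pass then estimates the infinite-ensemble loss with exponentially small bias. The results cover pre-norm stacks on arbitrary laws, post-norm stacks on bounded laws, and unrolled ensemble filters. They also give Wasserstein guarantees for the trained network at every evaluation ensemble size.

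## 1 Introduction

Learned ensemble methods are usually trained with few particles and used with many. Each particle may cost a run of a forecast model, and attention has quadratic cost in their number. The object to be learned, however, is an operator on probability laws. One would like to know how many particles per training example are needed to recover it.

Baptista et al. (2026) formalize such operators as measure neural mappings (MNMs). They show that a fixed transformer approaches its population limit with an attention error of order $n^{-1/2}$ on $n$ particles. Their networks are trained on at most $1{,}024$ particles and evaluated on far larger ensembles, and they leave the accuracy of the trained operator open. Their estimate suggests that the training ensembles must grow polynomially with the required accuracy. We show that this is true for the losses in current use.

Our main result is that a different loss needs only logarithmic growth, and that no method needs less. We give each training particle a random complex weight $Z$ with $\mathbb EZ=1$ and $\mathbb EZ^k=0$ for all $k\ge2$. These weights cancel every term in which a particle interacts with itself, through any number of layers. They are used only in training, and the result is an ordinary real transformer.

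### 1.1 Literature Review

We review continuum limits first, then training on finite ensembles, and finally the sources of the techniques used here.

#### 1.1.1 Transformers on Probability Measures

Attention was formulated on measures by Vuckovic et al. (2020) and Sander et al. (2022). Sampling errors are analyzed by Baptista et al. (2026), Bohbot et al. (2026), Cole et al. (2026), and Yang (2026). Chen et al. (2026) also compare finite-context and infinite-context training. These bounds concern the ordinary forward pass and decay polynomially in the ensemble size. Furuya et al. (2026) prove universal approximation by measure-dependent pushforwards, which addresses the approximation term in our oracle inequality.

#### 1.1.2 Training on Finite Ensembles

Fair scores remove the finite-ensemble bias of a scoring rule when the members are independent (Ferro, 2014). Roberts (2026) shows that the fair continuous ranked probability score loses this property once attention couples the members, and restores it by removing attention across the ensemble. The learned filters of Bach et al. (2026) keep the coupling and are fine-tuned when the ensemble size changes. Our score keeps the coupling and is fair up to an exponentially small error.

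Our sampling model is the two-stage model of distribution regression, with measures as responses. The guarantees of Szabó et al. (2016) use ensembles that grow polynomially with the number of examples. Liu and Zhou (2026) study transformers in this model with scalar responses.

#### 1.1.3 Related Theoretical Results

Bias can be reduced to any fixed polynomial order by jackknife, bootstrap, and Taylor corrections (Jiao and Han, 2020), or by extrapolation in the particle count (Chassagneux et al., 2022). With a random number of samples, analytic functions of a mean admit unbiased estimators (Nacu and Peres, 2005; Chopin et al., 2024). Our construction uses a fixed ensemble and one evaluation of the network, with no derivatives or extrapolation coefficients.

Its closest antecedent is the cancellation of Gaussian measurement error by imaginary Gaussian noise (Stefanski, 1989; Novick and Stefanski, 2002). Here the error comes from sampling an unknown law. Random roots of unity are also used to cancel unwanted monomials in streaming algorithms (Kane et al., 2012). Our proofs use Lindeberg's replacement method and the feature-map form of attention (Katharopoulos et al., 2020). The lower bounds use Le Cam's method and moment matching, as in Lepski et al. (1999) and Tian et al. (2017).

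### 1.2 Contributions and Outline

1. (A Nearly Fair Score for Interacting Ensembles) One forward pass with random phases estimates the population loss with bias $Ce^{-cn}$. For pre-norm stacks, no assumption on the input law is needed (Theorem 7).
2. (Learning from Small Ensembles) Minimizing this score gives an oracle inequality with remainder of order $J^{-1}+(nMJ)^{-1/2}+e^{-cn}$, for any target operator (Theorem 9). For realizable targets it gives Wasserstein bounds at every evaluation size (Corollary 10).
3. (Optimality) Each of the three terms is necessary for a two-block pre-norm transformer (Theorem 13).
4. (The Roles of the Activation and the Loss) With one ReLU unit, every learning rule has worst-case risk at least $cn^{-4}$ (Theorem 14). The standard losses have worst-case risk at least $c/n$ for an analytic network, even with unlimited data (Proposition 15).

Section 2 states the learning problem and defines the score. Sections 3 and 4 prove the upper and lower bounds, and Section 5 concludes. The appendix contains the supporting estimates.

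### 1.3 Notation

We write $[n]=\{1,\dots,n\}$, and $\mathcal P(E)$ for the probability measures on $E$. For a complex measure, $\|\sigma\|_{\rm TV}=|\sigma|(E)$. On $\mathbb C^d$ and $\ell^2$, the pairing $\langle z,z'\rangle=\sum_jz_jz'_j$ is **bilinear**, while $\|\cdot\|$ is the usual Hermitian norm. Positive constants $c,C$ may vary from line to line.

For $z\in\mathbb C^d$, define the entire $\ell^2$-valued maps
$$\phi(z)=\bigl(z^\alpha/\sqrt{\alpha!}\bigr)_{\alpha\in\mathbb N_0^d},\qquad \kappa(z)=e^{-\langle z,z\rangle/2}\phi(z).$$
They satisfy
$$\langle\phi(z),\phi(z')\rangle=e^{\langle z,z'\rangle},\qquad \|\phi(z)\|=e^{\|z\|^2/2},\qquad \|\kappa(z)\|=e^{\|\operatorname{Im}z\|^2}.\tag{1}$$
The Gaussian kernel is $\mathsf k(z,z')=\langle\kappa(z),\kappa(z')\rangle=e^{-\langle z-z',z-z'\rangle/2}$. For laws on $\mathbb R^d$, set
$$\mathsf K(\pi)=\int\kappa\,d\pi,\qquad \operatorname{MMD}(\pi,\pi')=\|\mathsf K(\pi)-\mathsf K(\pi')\|.$$
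The vector $\mathsf K(\pi)$ is real and has norm at most one. The maximum mean discrepancy $\operatorname{MMD}$ is a metric on $\mathcal P(\mathbb R^d)$ (Gretton et al., 2012). Other bandwidths are obtained by rescaling the output.

## 2 Learning from Ensembles

Let $E\subset\mathbb R^{d_1}$ be Borel, let $\mathsf G^\dagger:\mathcal P(E)\to\mathcal P(\mathbb R^{d_2})$ be a measurable target operator, and let $\nu$ be a law on $\mathcal P(E)$. A training example is generated by drawing $\mu\sim\nu$ and then, independently given $\mu$,
$$X_1,\dots,X_n\sim\mu,\qquad Y_1,\dots,Y_M\sim\mathsf G^\dagger(\mu),\qquad 1\le M\le n.$$
The learner sees only the particles of $J$ independent examples. Baptista et al. (2026) train with $M=n$, while filtering and forecasting have $M=1$. We write $\pi^M=M^{-1}\sum_j\delta_{Y_j}$. The risk of an operator $\mathsf G$ is measured on the unobserved laws:
$$\mathcal R(\mathsf G)=\int\operatorname{MMD}^2\bigl(\mathsf G(\mu),\mathsf G^\dagger(\mu)\bigr)\,\nu(d\mu).$$

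**Definition 1 (Attention Stack).** A stack with $L\ge1$ layers and $H$ heads is specified by pointwise maps $\Phi_\ell$ and $\Psi_{\ell,a}$. Given a measure $\sigma$, set $h_0=\Phi_0$ and, for $\ell\in[L]$ and $a\in[H]$,
$$(q_a,k_a,v_a)(x)=\Psi_{\ell,a}(h_{\ell-1}(x)),\qquad \mathfrak A_a(x)=\frac{\int e^{\langle q_a(x),k_a(y)\rangle}v_a(y)\,\sigma(dy)}{\int e^{\langle q_a(x),k_a(y)\rangle}\,\sigma(dy)},$$
$$h_\ell(x)=\Phi_\ell\bigl(h_{\ell-1}(x),\mathfrak A_1(x),\dots,\mathfrak A_H(x)\bigr).$$
The transport map is $\mathfrak T(x;\sigma)=h_L(x)$, and the operator is $\mathsf T(\mu)=\mathfrak T(\cdot;\mu)_\sharp\mu$.

Call a real map *$\Lambda$-tame* if it extends to a holomorphic, $\Lambda$-Lipschitz map on the tube $\{\|\operatorname{Im}z\|<1/\Lambda\}$. Call it *tame* if this holds for some $\Lambda$.

**Assumption 1 (Analytic Stack).** There are $\Lambda\ge1$ and $R\ge0$ such that:

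1. All maps $\Phi_\ell$ and $\Psi_{\ell,a}$ are $\Lambda$-tame.
2. For $\sigma\in\mathcal P(E)$ and $x\in E$, all queries, keys, and values have norm at most $R$.

Outside their tubes, the maps are extended in any Borel manner. A quotient with zero denominator is set to zero. Our bounds do not depend on these conventions.

**Remark 2 (Standard architectures).** Suppose that the activation is real analytic, as GELU, SiLU, and tanh are, and that layer normalization has $\epsilon>0$. By Lemma 16, pre-norm transformers satisfy Assumption 1 with $E=\mathbb R^{d_1}$, and post-norm transformers satisfy it when $E$ is a ball. The constants are uniform over bounded sets of weights.

**Definition 3 (Phased Ensemble).** Let $\vartheta_1,\dots,\vartheta_n$ be i.i.d. with density $(1+\cos\vartheta)/(2\pi)$ on $[-\pi,\pi]$, independent of the particles. Set
$$Z_j=2e^{\mathrm i\vartheta_j},\qquad w_j=\frac{Z_j}{Z_1+\dots+Z_n},\qquad \widetilde\mu^n=\sum_{j=1}^nw_j\delta_{X_j}.$$

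The denominator is almost surely nonzero. Orthogonality of the trigonometric system gives
$$\mathbb EZ_j=1,\qquad \mathbb EZ_j^k=0\quad(k\ge2).\tag{2}$$
To evaluate a stack on $\widetilde\mu^n$, one adds $\mathrm i\vartheta_j$ to every attention logit whose key is particle $j$. The same phase is used in all heads and layers.

**Definition 4 (Phase Score).** Let $\widehat y_j=\mathfrak T(X_j;\widetilde\mu^n)$. Set $\widehat{\mathsf K}=\sum_jw_j\kappa(\widehat y_j)$ if this sum has norm at most $2$, and $\widehat{\mathsf K}=0$ otherwise. The phase score against a law $\pi$ is
$$S(\pi)=\operatorname{Re}\bigl\langle\widehat{\mathsf K}-\mathsf K(\pi),\widehat{\mathsf K}-\mathsf K(\pi)\bigr\rangle.$$

The squared norm in the cutoff equals $\sum_{i,j}w_i\overline{w_j}\,\mathsf k(\widehat y_i,\overline{\widehat y_j})$. When the cutoff is inactive,
$$S(\pi^M)=\operatorname{Re}\Bigl[\sum_{i,j}w_iw_j\mathsf k(\widehat y_i,\widehat y_j)-\frac2M\sum_{i,j}w_i\mathsf k(\widehat y_i,Y_j)\Bigr]+\frac1{M^2}\sum_{i,j}\mathsf k(Y_i,Y_j).$$
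The score therefore costs one complex forward pass and $O(n^2)$ kernel evaluations.

## 3 Learning Transformers with Random Phases

**Informal theorem (Learning rate).** Fix an analytic transformer architecture with bounded weights, and suppose that it contains the target. Minimizing the average phase score over a fine grid of weights gives
$$\mathbb E\mathcal R(\mathsf G_{\widehat\theta})\le C\Bigl(\frac{\log 2J}J+\sqrt{\frac{\log 2J}{nMJ}}+e^{-cn}\Bigr),$$
uniformly in $\nu$. The last term is negligible once $n\ge c^{-1}\log J$.

**Why phases remove the bias.** By (2), a function $f$ that is holomorphic on $\{|z|<3\}$ satisfies
$$\mathbb Ef(Z_j)=f(0)+f'(0).\tag{3}$$
After averaging over its phase, a particle therefore enters the network linearly. Averaging over its position then replaces $\delta_{X_j}$ by $\mu$ without error. Doing this for every particle leaves a scalar multiple of $\mu$, and normalization removes the scalar.

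**Where the error comes from.** The argument fails if an attention denominator approaches zero or a state leaves its tube. We express the stack through finitely many Hilbert-valued averages. Their concentration makes such failures exponentially rare, for all queries at once.

### 3.1 Nested Means

**Definition 5 (Nested Mean).** Let $\mathbb H_1,\dots,\mathbb H_L$ be separable complex Hilbert spaces, and let $\psi_\ell:E\times\prod_{j<\ell}\mathbb H_j\to\mathbb H_\ell$ be measurable. For a complex measure with $\sigma(E)\ne0$, define $m(\sigma)=(m_\ell(\sigma))_{\ell\in[L]}$ by
$$m_\ell(\sigma)=\frac1{\sigma(E)}\int\psi_\ell\bigl(x,m_{<\ell}(\sigma)\bigr)\,\sigma(dx),$$
whenever the integrals exist.

The integrals always exist for finitely supported measures. Moreover, $m(z\sigma)=m(\sigma)$ for $z\ne0$.

**Assumption 2 (Analyticity at $\mu$).** The mean $\overline m=m(\mu)$ exists, and there are $B\ge1\ge\rho>0$ and $\lambda_{\ell j}\ge0$ with the following property. For every $x\in E$, each $\psi_\ell(x,\cdot)$ is holomorphic on $\mathbb D=\{m:\max_j\|m_j-\overline m_j\|<\rho\}$, where it satisfies
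$$\|\psi_\ell(x,\overline m_{<\ell})\|\le B,\qquad \|\psi_\ell(x,m_{<\ell})-\psi_\ell(x,\overline m_{<\ell})\|\le\sum_{j<\ell}\lambda_{\ell j}\|m_j-\overline m_j\|.$$

The rate will be governed by
$$\Gamma_\ell=1+6\sum_{j<\ell}\lambda_{\ell j}\Gamma_j,\qquad \eta=\frac{\rho}{8B\max_\ell\Gamma_\ell}\le\frac18.\tag{4}$$

**Theorem 6 (Phased Nested Means).** *Suppose that Assumption 2 holds. Let $g$ be a measurable map from $\prod_\ell\mathbb H_\ell$ to a separable complex Hilbert space, bounded by $A$ everywhere and holomorphic on $\mathbb D$. Set $F=g\circ m$. Then, for all $n\ge1$ and $t>0$,*
$$\|\mathbb EF(\widetilde\mu^n)-F(\mu)\|\le4A(L+1)\,n\,e^{-\eta^2n/8},\tag{5}$$
$$\mathbb P\bigl(\|F(\widetilde\mu^n)-F(\mu)\|>2At\bigr)\le2(L+1)e^{-\eta^2nt^2/2}.\tag{6}$$

**Proof.** The functions $\chi_\ell(x)=\psi_\ell(x,\overline m_{<\ell})-\overline m_\ell$ have $\mu$-mean zero and norm at most $2B$. Define
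$$\Delta(\sigma)=\max\Bigl\{\frac{|\sigma(E)-1|}4,\ \max_\ell\frac{\|\int\chi_\ell\,d\sigma\|}{4B}\Bigr\},\qquad \mathcal U=\{\sigma:\|\sigma\|_{\rm TV}<3,\ \Delta(\sigma)<\eta\}.\tag{7}$$
The function $\Delta$ is $\tfrac12$-Lipschitz in total variation. By Lemma 17, $F$ is defined on $\mathcal U$, and
$$\|F(\sigma)-F(\mu)\|\le2A\Delta(\sigma)/\eta\tag{8}$$
whenever $\|\sigma\|_{\rm TV}<3$ and $m(\sigma)$ exists.

*Interpolating measures.* For $0\le i\le n$, let
$$\sigma_i=\frac1n\Bigl(\sum_{j\le i}Z_j\delta_{X_j}+\sum_{j>i}Z_j\mu\Bigr).$$
Then $\|\sigma_i\|_{\rm TV}\le2$. Almost surely, $F(\sigma_0)=F(\mu)$ and $F(\sigma_n)=F(\widetilde\mu^n)$.

Each of the $L+1$ quantities in $\Delta(\sigma_i)$ is the norm of an average of $n$ independent, centered, Hilbert-valued variables bounded by one. Such a norm is at least $t$ with probability at most $2e^{-nt^2/2}$ (Pinelis, 1994, Theorem 3.5). Hence
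$$\mathbb P(\Delta(\sigma_i)\ge t)\le2(L+1)e^{-nt^2/2}.\tag{9}$$
Together with (8), this proves (6). If $n<5/\eta$, the right-hand side of (5) exceeds $2A$. We may therefore assume $n\ge5/\eta$.

*One replacement.* Fix $i\in[n]$ and let $\sigma_i^\circ=\sigma_i-Z_i\delta_{X_i}/n$. This measure does not involve $(X_i,Z_i)$, and $\sigma_{i-1}=\sigma_i^\circ+Z_i\mu/n$. Consider the event
$$\Omega_i=\{\Delta(\sigma_i^\circ)<\eta-3/(2n)\}.$$
On $\Omega_i$, the measure $\sigma_i^\circ+z\pi/n$ belongs to $\mathcal U$ for every $\pi\in\mathcal P(E)$ and $|z|<3$.

Condition on all variables other than $(X_i,Z_i)$, and suppose that $\Omega_i$ holds. Lemma 17 and (3) give a bounded measurable function $\dot F$, determined by $\sigma_i^\circ$, such that
$$\mathbb E_{Z_i}F\Bigl(\sigma_i^\circ+\frac{Z_i}n\pi\Bigr)=F(\sigma_i^\circ)+\frac1n\int\dot F\,d\pi\qquad\text{for every }\pi\in\mathcal P(E).$$
Taking $\pi=\delta_{X_i}$ and averaging over $X_i$ gives the same value as taking $\pi=\mu$. Thus
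$$\mathbb E\bigl[\mathbf 1_{\Omega_i}\bigl(F(\sigma_i)-F(\sigma_{i-1})\bigr)\bigr]=0.\tag{10}$$

*Summation.* Set $F_0=F(\mu)$ and $F_n=F(\widetilde\mu^n)$. For $0<i<n$, set $F_i=F(\sigma_i)$ if $\sigma_i\in\mathcal U$ and $F_i=0$ otherwise. All these variables are bounded by $A$. On $\Omega_i$, we have $F_i=F(\sigma_i)$ and $F_{i-1}=F(\sigma_{i-1})$. Off $\Omega_i$,
$$\Delta(\sigma_i)\ge\eta-\frac{3}{2n}-\frac1n\ge\frac\eta2.$$
Equations (9) and (10) now give
$$\|\mathbb EF_i-\mathbb EF_{i-1}\|\le2A\,\mathbb P(\Omega_i^c)\le4A(L+1)e^{-\eta^2n/8}.$$
Summing over $i$ proves (5). ∎

### 3.2 Bias of the Phase Score

In this subsection and the next, $c$ and $C$ depend only on $\Lambda,R,L,H$. They have no further dependence on the dimensions or the input law.

**Theorem 7 (Nearly Fair Score).** *Suppose that Assumption 1 holds. There is $C_1=C_1(\Lambda,H)$ such that, with $\eta=e^{-C_1L(1+R^2)}$, all $\mu\in\mathcal P(E)$, $\pi\in\mathcal P(\mathbb R^{d_2})$, and $n\ge1$ satisfy*
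$$\bigl|\mathbb ES(\pi)-\operatorname{MMD}^2(\mathsf T(\mu),\pi)\bigr|\le32(L+2)\,n\,e^{-\eta^2n/8}\le Ce^{-cn}.\tag{11}$$
*Moreover,*
$$\|\mathbb E\widehat{\mathsf K}-\mathsf K(\mathsf T(\mu))\|\le Ce^{-cn},\qquad \mathbb E\|\widehat{\mathsf K}-\mathsf K(\mathsf T(\mu))\|^4\le Cn^{-2}.\tag{12}$$

**Proof.** Lemma 18 represents the stack by a nested mean with $L+1$ levels, for which the quantity in (4) is at least $e^{-C_1L(1+R^2)}$. Its last level satisfies
$$m_{L+1}(\mu)=\mathsf K(\mathsf T(\mu)),\qquad m_{L+1}(\widetilde\mu^n)=\sum_jw_j\kappa(\widehat y_j).$$
Let $g_1(m)=m_{L+1}\mathbf 1\{\|m_{L+1}\|\le2\}$ and $g_2=\langle g_1,g_1\rangle$. These maps are bounded by $2$ and $4$. They are holomorphic on $\mathbb D$, because $\|\overline m_{L+1}\|\le1$ and $\rho\le1$.

Write $b_n=(L+2)ne^{-\eta^2n/8}$. By (5), the biases of $\widehat{\mathsf K}$ and $\langle\widehat{\mathsf K},\widehat{\mathsf K}\rangle$ are at most $8b_n$ and $16b_n$. Expanding $S(\pi)$ and using $\|\mathsf K(\pi)\|\le1$ proves (11). Integrating the tail bound (6) for $g_1$ gives the fourth moment. ∎

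**Remark 8 (Grouped evaluation).** Split $N$ particles into groups of size $n$ and average $\widehat{\mathsf K}$ over the groups. By (12), the mean squared error in the output embedding is at most $C/N+Ce^{-cn}$. Groups of size $O(\log N)$ thus attain error $N^{-1/2}$ in this norm. The bound of Baptista et al. (2026) for ordinary grouped evaluation, in the stronger Wasserstein distance, contains the term $n^{-1/2}$.

### 3.3 The Learning Bound

Let $\{\mathsf G_\theta:\theta\in\mathcal H\}$ be a finite family of stacks. Draw phases independently for each example, and let $S_\theta^{(j)}$ be the phase score of $\mathsf G_\theta$ against the target ensemble of example $j$. Choose
$$\widehat\theta\in\operatorname*{arg\,min}_{\theta\in\mathcal H}\frac1J\sum_{j=1}^JS_\theta^{(j)}.\tag{13}$$
For networks with $P$ weights stored at fixed precision, $\log|\mathcal H|=O(P)$.

**Theorem 9 (Learning from Small Ensembles).** *Suppose that every $\mathsf G_\theta$ satisfies Assumption 1 with the same constants. Let $\nu$ and $\mathsf G^\dagger$ be arbitrary, let $s>0$, and set $t=s+\log(2|\mathcal H|)$. With probability at least $1-e^{-s}$,*
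$$\mathcal R(\mathsf G_{\widehat\theta})\le2\min_{\theta\in\mathcal H}\mathcal R(\mathsf G_\theta)+C\Bigl(\frac tJ+\sqrt{\frac t{nMJ}}+e^{-cn}\Bigr).\tag{14}$$

**Proof.** For one example and one $\theta$, put
$$b=\mathsf K(\mathsf G_\theta(\mu))-\mathsf K(\mathsf G^\dagger(\mu)),\qquad u=\widehat{\mathsf K}-\mathsf K(\mathsf G_\theta(\mu)),\qquad r=\mathsf K(\pi^M)-\mathsf K(\mathsf G^\dagger(\mu)).$$
These vectors have norm at most $3$, and $b,r$ are real. Given $\mu$, the vectors $u$ and $r$ are independent, $r$ is centered, and $\mathbb E[\|r\|^2\mid\mu]\le1/M$.

Since $r$ does not depend on $\theta$, the parameter $\widehat\theta$ also minimizes the sample average $\overline D_\theta$ of
$$D_\theta=S_\theta-\|r\|^2=\|b\|^2+\operatorname{Re}\bigl[2\langle b,u-r\rangle+\langle u,u\rangle-2\langle u,r\rangle\bigr].$$
Apply (11) conditionally on $\mu$ and the target particles. Since $\mathbb E[\|b-r\|^2-\|r\|^2]=\mathbb E\|b\|^2=\mathcal R(\mathsf G_\theta)$, we obtain
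$$|\mathbb ED_\theta-\mathcal R(\mathsf G_\theta)|\le Ce^{-cn}.$$
Also $|D_\theta|\le13$. By (12), conditional independence, and $M\le n$,
$$\mathbb ED_\theta^2\le C\,\mathbb E\bigl[\|b\|^2+\|u\|^4+\|u\|^2\|r\|^2\bigr]\le C\Bigl(\mathcal R(\mathsf G_\theta)+\frac1{nM}\Bigr).$$

Let $\varepsilon$ be the expression in parentheses in (14). Bernstein's inequality and a union bound show that, with probability at least $1-e^{-s}$, every $\theta$ satisfies
$$|\overline D_\theta-\mathcal R(\mathsf G_\theta)|\le C\sqrt{\mathcal R(\mathsf G_\theta)\,t/J}+C\varepsilon\le\tfrac13\mathcal R(\mathsf G_\theta)+C\varepsilon.$$
On this event, $\overline D_{\widehat\theta}\le\overline D_\theta$ gives $\frac23\mathcal R(\mathsf G_{\widehat\theta})\le\frac43\mathcal R(\mathsf G_\theta)+2C\varepsilon$. ∎

### 3.4 Wasserstein Accuracy at Every Ensemble Size

We now let the weights vary continuously. The trained network is evaluated in the usual way, without phases, on $N$ new particles.

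**Assumption 3 (Parametric Family).** The operators $\mathsf G_\theta$ share one architecture from Remark 2, with trainable weights in a compact cube $\Theta\subset\mathbb R^P$. Either $E$ is a ball, or the architecture is pre-norm, $E=\mathbb R^{d_1}$, and the affine input and output maps are fixed.

**Corollary 10 (Transfer across Ensemble Sizes).** *Under Assumption 3, define $\widehat\theta$ by (13) on a $J^{-1/2}$-net of $\Theta$ of minimal size. There are $c,C$, depending only on the family, such that*
$$\mathbb E\mathcal R(\mathsf G_{\widehat\theta})\le4\inf_{\theta\in\Theta}\mathcal R(\mathsf G_\theta)+C\varepsilon_{n,M,J},\qquad \varepsilon_{n,M,J}=\frac{\log2J}J+\sqrt{\frac{\log2J}{nMJ}}+e^{-cn}.\tag{15}$$
*Suppose also that $\mathsf G^\dagger$ belongs to the family and that $\nu$-almost every law has a finite $p$th moment, where $p\ge1$. Draw a new $\mu\sim\nu$ and let $\mu^N$ be the empirical measure of $N$ i.i.d. samples from it. Then*
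$$\mathbb EW_p\bigl(\mathsf G_{\widehat\theta}(\mu^N),\mathsf G^\dagger(\mu)\bigr)\le C'\,\mathbb EW_p(\mu^N,\mu)+C'\varepsilon_{n,M,J}^{\gamma}\qquad\text{for every }N\ge1.\tag{16}$$
*Here $C'$ and $\gamma\in(0,1]$ may depend on $\nu$, $\mathsf G^\dagger$, and $p$, but not on $n,M,J,N$.*

**Proof.** The net has $\log|\mathcal H|\le C\log2J$. The map $\kappa$ is $1$-Lipschitz on real points, so Lemma 19 gives
$$\mathcal R(\mathsf G_{\theta'})\le2\mathcal R(\mathsf G_\theta)+C\|\theta-\theta'\|^2.$$
Integrating the tail in Theorem 9 proves (15).

By Lemma 19 and (1), the map $\theta\mapsto\kappa(\mathfrak T_\theta(x;\mu))$ is holomorphic and bounded near each real parameter, uniformly in $x$ and $\mu$. Writing the squared discrepancy with the bilinear pairing shows that $\theta\mapsto\mathcal R(\mathsf G_\theta)$ is real analytic on $\mathbb R^P$. Its zero set $\mathcal Z$ meets $\Theta$.

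The Łojasiewicz inequality (Bierstone and Milman, 1988, Section 6) states that, on a compact set, the modulus of a real analytic function dominates a multiple of a power of the distance to its zero set. Hence, for some $\gamma\in(0,1]$,
$$\operatorname{dist}(\theta,\mathcal Z)\le C'\mathcal R(\mathsf G_\theta)^\gamma,\qquad\theta\in\Theta.$$
A nearest point $\theta^*\in\mathcal Z$ lies in a fixed bounded set, and $\mathsf G_{\theta^*}(\mu)=\mathsf G^\dagger(\mu)$ for $\nu$-almost every $\mu$. Coupling the two outputs through the same input point and using Lemma 19 gives
$$\int W_p\bigl(\mathsf G_\theta(\mu),\mathsf G^\dagger(\mu)\bigr)\,\nu(d\mu)\le C'\mathcal R(\mathsf G_\theta)^\gamma.$$

Finally, Baptista et al. (2026, Section 3.4 and Appendix A.2) prove
$$W_p(\mathsf G_\theta(\mu^N),\mathsf G_\theta(\mu))\le C\,W_p(\mu^N,\mu)$$
for pre-norm stacks on laws with finite $p$th moment and for post-norm stacks on a ball. Their constants are uniform over bounded weights. They assume Lipschitz feed-forward maps, and ours are Lipschitz on the bounded range of the preceding normalization. The triangle inequality, Jensen's inequality, and (15) prove (16). ∎

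### 3.5 Extension to Post-Norm Stacks on Noncompact Laws

A post-norm stack can meet unbounded keys in its first layer. Under the faster-than-Gaussian tail condition of Baptista et al. (2026), the bias still decays faster than every power of $n$. Their strong sub-Gaussian condition is not needed.

**Corollary 11 (Noncompact Inputs).** *Consider post-norm transformers from Remark 2 with bounded weights. Suppose that the input laws satisfy $\mu(\|x\|\ge r)\le2e^{-r^{2+\delta}/\tau}$ for all $r\ge0$ and fixed $\delta,\tau>0$. Then the bias in (11) is at most $C\beta_n$, where $\beta_n=\exp(-c(\log n)^{1+\delta/2})$. Inequality (14) holds with remainder $C(t/J+\sqrt{t/J}+\beta_n)$. The constants depend on the architecture, the weight bound, $\delta$, and $\tau$.*

**Proof.** For large $r$, let $\mu_r$ be $\mu$ conditioned on $\{\|x\|\le r\}$. On this ball, Assumption 1 holds with $R\le Cr$ and with $\Lambda$ independent of $r$. We may thus take $\eta\ge e^{-C_2r^2}$.

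Since $\|\mu_r-\mu_{r+1}\|_{\rm TV}\le8e^{-r^{2+\delta}/\tau}$, inequality (8) at the base law $\mu_{r+1}$ gives
$$\|\mathsf K(\mathsf T(\mu_r))-\mathsf K(\mathsf T(\mu_{r+1}))\|\le16\exp\bigl(C_2(r+1)^2-r^{2+\delta}/\tau\bigr).$$
The law $\mu$ has all linear exponential moments, and the states after the first block are bounded. Dominated convergence, applied layer by layer, gives $\mathsf K(\mathsf T(\mu_r))\to\mathsf K(\mathsf T(\mu))$. Summing the last display over $r,r+1,\dots$ yields
$$\|\mathsf K(\mathsf T(\mu_r))-\mathsf K(\mathsf T(\mu))\|\le Ce^{-cr^{2+\delta}}.$$

Ensembles of size $n$ from $\mu$ and $\mu_r$ can be coupled to agree except with probability $2ne^{-r^{2+\delta}/\tau}$. The score is bounded, so (11) for $\mu_r$ bounds the bias for $\mu$ by
$$Cn\bigl(e^{-cr^{2+\delta}}+\exp(-ne^{-2C_2r^2}/8)\bigr).$$
For large $n$, take $r^2=\log n/(4C_2)$. Smaller $n$ are absorbed into $C$. The learning bound follows from the proof of Theorem 9, with the variance estimate replaced by $|D_\theta|\le13$. ∎

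### 3.6 Example: Learned Ensemble Filters

Consider a state-space model with additive noises and tame dynamics and observation maps. A learned filter alternates the forecast step with a pre-norm transformer from Remark 2, which acts on the forecast particles and the current observation. After the first cycle its particles are dependent. Theorem 9 nevertheless applies over any fixed horizon $T$.

Let a token contain a particle's initial state, all its noise variables, and the observations $y_{1:T}$. Given the observations, the tokens are i.i.d. with a law $\mu_y$. Carrying the extra coordinates through the layers makes the unrolled filter a single stack satisfying Assumption 1. Let $\mathsf G^\dagger(\mu_y)$ be the Bayesian filtering law at time $T$. The simulated true state is one sample from this law, so $M=1$.

Training on $J$ trajectories with $n\asymp\log J$ particles thus gives a mean-field filter whose risk is at most twice the best in the class, plus $C(t/J+\sqrt{t/(nJ)})$.

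## 4 Lower Bounds

### 4.1 A Two-Block Transformer

Lift $x\in\mathbb R^4$ to $(x,-x)\in\mathbb R^8$. Layer normalization with $\epsilon=1/4$, gain $1/2$, and zero bias returns $(\mathsf n(x),-\mathsf n(x))$, where
$$\mathsf n(x)=\frac{x}{\sqrt{1+\|x\|^2}}.$$
Use two pre-norm blocks with zero query, key, and feed-forward weights. Choose the value matrices so that the first block adds the mean of $\mathsf n_2$ to $x_1$, and the second adds $\theta$ times the mean of $\mathsf n_3$ to $x_4$. The mirrored coordinates receive the opposite updates. The output is the fourth coordinate.

With $\mathbf e_1,\dots,\mathbf e_4$ the standard basis, this network computes
$$f_1(\mu)=\int\mathsf n_2\,d\mu,\qquad f_2(\mu)=\int\mathsf n_3\bigl(x+f_1(\mu)\mathbf e_1\bigr)\,\mu(dx),\qquad \mathsf G_\theta(\mu)=\operatorname{Law}\bigl(x_4+\theta f_2(\mu)\bigr),\tag{17}$$
where $x\sim\mu$. Define the minimax risk
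$$\mathcal R^*(n,M,J)=\inf_{\widehat{\mathsf G}}\ \sup_\nu\ \max_{\mathsf G^\dagger\in\{\mathsf G_1,\mathsf G_{-1}\}}\mathbb E\mathcal R(\widehat{\mathsf G}).$$
The infimum is over all randomized learning rules, which need not return transformers.

For a given $\nu$, let $\mathcal S=\int\operatorname{MMD}^2(\mathsf G_1(\mu),\mathsf G_{-1}(\mu))\,\nu(d\mu)$, and let $P_\pm$ be the laws of the training set under the two targets. The risks of any operator against these targets sum to at least $\mathcal S/2$. Integrating against $P_+\wedge P_-$ gives Le Cam's bound
$$\|P_+-P_-\|_{\rm TV}\le1\quad\Longrightarrow\quad\mathcal R^*\ge\mathcal S/8.\tag{18}$$

To obtain a bound that holds for all $J$, we use part of the input law to make $f_2$ oscillate. Given a density $p$ and a frequency $\omega$, let $\lambda$ be the law of $(U,0,\varsigma,0)$, where $U\sim p$, $\varsigma\in\{\pm1\}$, and $\mathbb E[\varsigma\mid U]=\cos(\omega U)$. For $0\le t\le1/3$, set
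$$\mu_t=\frac12\lambda+\Bigl(\frac14+\frac t{\sqrt2}\Bigr)\delta_{\mathbf e_2}+\Bigl(\frac14-\frac t{\sqrt2}\Bigr)\delta_{-\mathbf e_2}.$$
Then $f_1(\mu_t)=t$ and $\mathsf G_\theta(\mu_t)=\delta_{\theta f(t)}$, where
$$f(t)=\frac12\int\cos(\omega u)\,p(u)\,G(u+t)\,du,\qquad G(u)=(2+u^2)^{-1/2}.\tag{19}$$

**Lemma 12 (Alternation).** *Suppose that $\mathsf G_{\pm1}(\mu_t)=\delta_{\pm f(t)}$ for a continuous $f$. Suppose also that $(-1)^jf(s_j)\ge a$ at points $0\le s_0<\dots<s_{n+1}\le1/3$, where $0<a\le1$. Then $\mathcal R^*(n,M,J)\ge a^2/8$ for all $M$ and $J$.*

**Proof.** There is a zero of $f$ between consecutive $s_j$. The intermediate value theorem therefore gives $t_0<\dots<t_{n+1}$ with $f(t_j)=(-1)^ja$. Let $\nu$ give $\mu_{t_j}$ a mass $\nu_j$ proportional to $\prod_{l\ne j}|t_j-t_l|^{-1}$.

A divided difference on $n+2$ points vanishes on polynomials of degree at most $n$. The product law $\mu_t^{\otimes n}$ is such a polynomial in $t$, so
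$$\sum_{j\text{ even}}\nu_j\mu_{t_j}^{\otimes n}=\sum_{j\text{ odd}}\nu_j\mu_{t_j}^{\otimes n}=:\Pi.$$
Under either target, one example has law $\Pi\otimes(\delta_a^{\otimes M}+\delta_{-a}^{\otimes M})$. Thus $P_+=P_-$, while $\mathcal S=2(1-e^{-2a^2})\ge a^2$. Apply (18). ∎

### 4.2 Optimality of the Learning Rate

**Theorem 13 (Minimax Lower Bound).** *There are absolute constants $c,C>0$ such that, for all $J\ge1$ and $1\le M\le n$,*
$$\mathcal R^*(n,M,J)\ge c\Bigl(\frac1J+\frac1{\sqrt{nMJ}}+e^{-Cn}\Bigr).$$

**Proof.** It suffices to obtain each term with a separate choice of $\nu$.

*First term.* Let $\mu=\delta_{\mathbf e_3}$ with probability $1/(2J)$, and let $\mu=\delta_0$ otherwise. The two targets agree at $\delta_0$. With probability at least $1/2$, only this input occurs, so $\|P_+-P_-\|_{\rm TV}\le1$. At $\delta_{\mathbf e_3}$ the outputs are $\delta_{\pm1/\sqrt2}$. Hence $\mathcal S=(1-e^{-1})/J$, and (18) applies.

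*Second term.* Let $s=\frac12(nMJ)^{-1/4}$. Let $\mu_\pm$ be the law of $(0,0,\varsigma,\xi)$, where $\varsigma\in\{\pm1\}$ has mean $\pm s$ and $\xi\sim\mathsf N(0,1)$ is independent of it. Take $\nu$ uniform on $\{\mu_+,\mu_-\}$. With $b=\mathbb E(2+\xi^2)^{-1/2}<1$, we have $\mathsf G_\theta(\mu_\pm)=\mathsf N(\pm\theta bs,1)$. A Gaussian integral gives
$$\mathcal S=\tfrac2{\sqrt3}\bigl(1-e^{-2b^2s^2/3}\bigr)\ge cs^2.$$

Write $\operatorname{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is subadditive over products, and $\|P-Q\|_{\rm TV}\le2\operatorname{Hel}(P,Q)$. If two laws have densities $1\pm A$ with respect to their average, then their squared Hellinger distance is $\mathbb E[2-2\sqrt{1-A^2}]$. It therefore lies between $\mathbb EA^2$ and $2\mathbb EA^2$.

Let $1\pm A_1$ be these densities for $\mu_\pm^{\otimes n}$, and let $1\pm A_2$ be those for $\mathsf N(\pm bs,1)^{\otimes M}$. Then
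$$\mathbb EA_1^2\le2ns^2,\qquad \mathbb EA_2^2\le2M(1-e^{-b^2s^2/2})\le Ms^2.$$
Under $\mathsf G_{\pm1}$, one example has density $1\pm A_1A_2$ with respect to the product of the two averages. Consequently,
$$\operatorname{Hel}^2(P_+,P_-)\le2J\,\mathbb EA_1^2\,\mathbb EA_2^2\le4nMJs^4=\tfrac14,$$
and (18) applies.

*Third term.* Choose an even Schwartz density $p$ whose characteristic function $\widehat p$ is nonnegative and supported in $[-1,1]$. For example, take for $\widehat p$ the normalized self-convolution of a smooth, even, nonnegative bump on $[-1/2,1/2]$. We have
$$G(u)=\int e^{\mathrm i\xi u}\Upsilon(\xi)\,d\xi,\qquad \Upsilon(\xi)=\frac1\pi\int_0^\infty e^{-\sqrt2|\xi|\cosh r}\,dr\ge\frac1\pi e^{-3|\xi|}.$$
To verify the identity, integrate in $\xi$ and substitute $v=\sqrt2\sinh r$, which gives $\frac2\pi\int_0^\infty(2+u^2+v^2)^{-1}dv$. The inequality follows by restricting to $r\le1$.

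Substituting into (19) gives
$$f(t)=\frac12\int_{-1}^1\Upsilon(\omega+\xi)\,\widehat p(\xi)\cos\bigl((\omega+\xi)t\bigr)\,d\xi.$$
Take $\omega=3\pi(n+1)$ and $s_j=\pi j/\omega\le1/3$ for $0\le j\le n+1$. Then
$$(-1)^jf(s_j)=\frac12\int_{-1}^1\Upsilon(\omega+\xi)\,\widehat p(\xi)\cos(\xi s_j)\,d\xi\ge ce^{-3\omega}.$$
Lemma 12 completes the proof. ∎

For the two-element class, Theorems 9 and 13 agree up to constants, including the constant in the exponent. Now take any family in Assumption 3 that contains $\mathsf G_{\pm1}$ and has $E=\mathbb R^4$. By (15) and Theorem 13, the smallest training ensemble for which some rule and some $J$ achieve risk $\varepsilon$, uniformly over $\nu$ and realizable targets, has size
$$n=\Theta\bigl(\log(1/\varepsilon)\bigr)\qquad\text{as }\varepsilon\to0.$$

### 4.3 ReLU Activations and Standard Losses

The next two results show that logarithmic ensembles no longer suffice if we allow a ReLU activation or return to the usual losses.

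**Theorem 14 (ReLU Transformers).** *Give the first block of (17) the feed-forward update $x_1\mapsto x_1+(\mathsf n_1(x)-3^{-1/2})_+$. For the resulting networks, $\mathcal R^*(n,M,J)\ge cn^{-4}$ for all $M$ and $J$.*

**Proof.** Formula (19) now holds with
$$G(u)=(2+\widetilde u^2)^{-1/2},\qquad \widetilde u=u+\Bigl(\frac u{\sqrt{2+u^2}}-\frac1{\sqrt3}\Bigr)_+.$$
This function is continuous and is smooth up to $u=1$ from either side. Its derivative jumps there by $-2/27$. Choose $p$ smooth, compactly supported, and positive on $[0,2]$. Three integrations by parts give, uniformly for $0\le t\le1/3$,
$$f(t)=\frac{p(1-t)}{27\omega^2}\cos\bigl(\omega(1-t)\bigr)+O(\omega^{-3}).$$
Take $\omega=2\pi kn$, with $k\ge3$ a sufficiently large fixed integer. At $s_j=\pi j/\omega$, for $0\le j\le n+1$, we get $(-1)^jf(s_j)\ge cn^{-2}$. Apply Lemma 12. ∎

**Proposition 15 (Standard Losses).** *Consider (17) with $\theta\in[-1,1]$ and target $\mathsf G_1$. Train with the ordinary forward pass and the empirical energy distance or squared MMD, in either its plain or its fair (off-diagonal) form. For each $n$ there is a $\nu$ such that every minimizer of the expected training loss has risk at least $c/n$.*

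**Proof.** Let $\nu$ be concentrated on the law of $(0,0,\varsigma,0)$, where $\varsigma\in\{\pm1\}$ has mean $s=3/(40\sqrt n)$. Let $\overline\varsigma$ be the ensemble mean. All predicted particles equal $\theta\overline\varsigma/\sqrt2$ and all target particles equal $s/\sqrt2$, so the plain and fair losses coincide.

Put $y=\theta\overline\varsigma-s$, so that $|y|\le2$. The energy loss is $\sqrt2|y|$. The MMD loss is $2(1-e^{-y^2/4})$, which lies between $y^2/4$ and $y^2/2$.

The variable $\overline\varsigma-s$ has second moment at least $3/(4n)$ and fourth moment at most $3/n^2$. Hölder's inequality gives $\mathbb E|\overline\varsigma-s|\ge3/(8\sqrt n)=5s$. For $\theta\ge1/2$, it follows that
$$\mathbb E|y|\ge5\theta s-(1-\theta)s\ge2s.$$
At $\theta=0$ we have $|y|=s$, so both expected losses are strictly smaller there. Every minimizer therefore has $\theta<1/2$, and its risk is at least $s^2/16$. ∎

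## 5 Conclusions

The ensemble size needed to train an analytic transformer is exponentially smaller than its sampling error suggests. Random phases turn one forward pass into a nearly unbiased estimate of the population loss. Minimizing this estimate attains the minimax rate, and ensembles of size $\Theta(\log(1/\varepsilon))$ are necessary and sufficient for risk $\varepsilon$. ReLU networks and the standard losses both require polynomially large ensembles in the worst case.

### 5.1 Limitations

Our lower estimate for the exponent $c$ decays exponentially in $L(1+R^2)$, just as the compact stability constants for attention grow exponentially in these parameters. The bounds therefore do not identify the ensemble size at which phases help a particular trained network, and we report no experiments. We analyze exact minimization over a finite grid and do not address optimization. Optimality is proved for the Gaussian MMD risk and pre-norm networks. The Wasserstein exponent in Corollary 10 depends on the data distribution and is not explicit.

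### 5.2 Future Work

For filtering, the natural next step is a bound that is uniform in the time horizon under a stability assumption. A second question concerns post-norm stacks with exactly Gaussian tails. There the truncation in Corollary 11 gives only a polynomial bias, and the optimal training ensemble size is unknown.

## Appendix A. Supporting Estimates

### A.1 Analytic Extension of Transformer Blocks

**Lemma 16 (Standard Blocks).** *The architectures in Remark 2 satisfy Assumption 1, with constants uniform over bounded sets of weights.*

**Usage note.** Connects Sections 3.2–3.6 to the usual pre-norm and post-norm blocks.

**Proof.** Affine maps are tame. A $\Lambda$-tame map satisfies $\|\operatorname{Im}f(z)\|\le\Lambda\|\operatorname{Im}z\|$, so sums and compositions of tame maps are tame. A bounded holomorphic map on a tube is Lipschitz on the tube of half the radius, by Cauchy's estimate.

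Let $P_0$ be the centering projection on $\mathbb R^D$. Up to an affine map, layer normalization is
$$z\mapsto \frac{P_0z}{\sqrt{s(z)}},\qquad s(z)=\epsilon+\frac{\langle P_0z,P_0z\rangle}D.$$
If $\|\operatorname{Im}z\|^2<D\epsilon/4$, then
$$\operatorname{Re}s(z)=\epsilon+\frac{\|P_0z\|^2-2\|P_0\operatorname{Im}z\|^2}D\ge\frac\epsilon2+\frac{\|P_0z\|^2}D.$$
With the principal square root, the map is holomorphic and bounded by $\sqrt D$ on this tube. Thus $f^{\rm LN}$ is tame.

On a thinner tube, $f^{\rm LN}$ takes values in an arbitrarily small complex neighborhood of a compact real set. A feed-forward map $f^{\rm NN}$ with real analytic activation is holomorphic and bounded on such a neighborhood, uniformly over bounded weights. Hence $f^{\rm NN}\circ f^{\rm LN}$ is tame.

Let $\mathfrak A$ be the concatenated head outputs and $O$ the output matrix. A pre-norm block has
$$\Psi_a(h)=(Q_a,K_a,V_a)f_1^{\rm LN}(h),\qquad \Phi(h,\mathfrak A)=(\mathrm{Id}+f^{\rm NN}\circ f_2^{\rm LN})(h+O\mathfrak A).$$
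A post-norm block has linear $\Psi_a$ and
$$\Phi(h,\mathfrak A)=f_2^{\rm LN}\circ(f_1^{\rm LN}+f^{\rm NN}\circ f_1^{\rm LN})(h+O\mathfrak A).$$
All these maps are tame. The affine input and output maps are absorbed into $\Phi_0$ and $\Phi_L$. Queries, keys, and values are linear images of normalized vectors and are therefore bounded. The only exception is the first post-norm block, where they are bounded because $E$ is. ∎

### A.2 Estimates for Nested Means

**Lemma 17 (Stability and First Variation).** *In the setting of Theorem 6, with $\Delta$ and $\mathcal U$ as in (7):*

1. *For $\sigma\in\mathcal U$, the mean $m(\sigma)$ exists and lies in $\mathbb D$. Inequality (8) holds whenever $\|\sigma\|_{\rm TV}<3$ and $m(\sigma)$ exists.*
2. *For each $\sigma\in\mathcal U$ there is a bounded measurable function $\dot F$ on $E$ with the following property. For every $\pi\in\mathcal P(E)$, the map $z\mapsto F(\sigma+z\pi)$ is holomorphic on $\{z:\sigma+z\pi\in\mathcal U\}$, with derivative $\int\dot F\,d\pi$ at zero.*

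**Usage note.** Used in Theorem 6 and Corollary 11.

**Proof.** For $\sigma\in\mathcal U$, we have $|\sigma(E)|>1-4\eta\ge1/2$, so $\|\sigma\|_{\rm TV}/|\sigma(E)|\le6$. We show by induction that
$$\|m_\ell(\sigma)-\overline m_\ell\|\le8B\Gamma_\ell\Delta(\sigma)\le\rho\Delta(\sigma)/\eta<\rho.$$
If this holds below level $\ell$, then the integrand defining $m_\ell(\sigma)$ is bounded, and
$$m_\ell(\sigma)-\overline m_\ell=\frac1{\sigma(E)}\int\bigl[\chi_\ell(x)+\psi_\ell(x,m_{<\ell}(\sigma))-\psi_\ell(x,\overline m_{<\ell})\bigr]\,\sigma(dx).$$
Its norm is at most $8B\Delta(\sigma)(1+6\sum_{j<\ell}\lambda_{\ell j}\Gamma_j)=8B\Gamma_\ell\Delta(\sigma)$, as required.

The Schwarz lemma, applied to $z\mapsto g(\overline m+z(m(\sigma)-\overline m))-g(\overline m)$, now gives (8) on $\mathcal U$. If $\Delta(\sigma)\ge\eta$, then (8) follows from $\|g\|\le A$.

For the second claim, suppose inductively that $m_{<\ell}(\sigma+z\pi)$ is holomorphic in $z$. Suppose also that its derivative at zero is $\int\dot m_{<\ell}\,d\pi$, with $\dot m_{<\ell}$ bounded, measurable, and independent of $\pi$. Then $\psi_\ell(x,m_{<\ell}(\sigma+z\pi))$ is holomorphic in $z$ and bounded uniformly in $(x,z)$. Its integrals against $\sigma$ and $\pi$ are holomorphic and can be differentiated under the integral sign.

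The linear operator $\mathcal L_\ell v=\int D_m\psi_\ell(y,m_{<\ell}(\sigma))v\,\sigma(dy)$ is bounded by Cauchy's estimate, so it commutes with integration against $\pi$. The derivative of $m_\ell(\sigma+z\pi)$ at zero is therefore $\int\dot m_\ell\,d\pi$, where
$$\dot m_\ell(x)=\frac{\psi_\ell(x,m_{<\ell}(\sigma))-m_\ell(\sigma)+\mathcal L_\ell\dot m_{<\ell}(x)}{\sigma(E)}.$$
This completes the induction. Take $\dot F(x)=Dg(m(\sigma))\dot m(x)$. ∎

### A.3 Attention Stacks as Nested Means

**Lemma 18 (Representation).** *Under Assumption 1, there is a nested mean with $L+1$ levels such that*
$$m_{L+1}(\sigma)=\int\kappa(\mathfrak T(x;\sigma))\,\sigma(dx)$$
*whenever $\sigma$ is a probability measure on $E$ or a finitely supported complex measure of mass one. It satisfies Assumption 2 at every $\mu\in\mathcal P(E)$, with $\eta\ge e^{-C_1L(1+R^2)}$ and $C_1=C_1(\Lambda,H)$.*

**Usage note.** Used in Theorem 7. It reduces uniform control over all queries to concentration in a Hilbert space.

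**Proof.** Let $d_V$ be the value dimension. For $\ell\le L$, the statistic $m_\ell$ has one component $m_{\ell,a}\in\ell^2\otimes\mathbb C^{1+d_V}$ for each head. Pairing its first factor with $\phi(q)$ gives a vector
$$m_{\ell,a}[q]=\bigl(m^0_{\ell,a}[q],\,m^1_{\ell,a}[q]\bigr)\in\mathbb C\times\mathbb C^{d_V},\qquad \|m_{\ell,a}[q]\|\le\|\phi(q)\|\,\|m_{\ell,a}\|.$$
Set $h_0(x,m)=\Phi_0(x)$. With $(q_a,k_a,v_a)=\Psi_{\ell,a}(h_{\ell-1}(x,m))$, define
$$\psi_\ell(x,m)=\bigl(\phi(k_a)\otimes(1,v_a)\bigr)_{a\in[H]},\qquad h_\ell(x,m)=\Phi_\ell\Bigl(h_{\ell-1}(x,m),\Bigl(\frac{m^1_{\ell,a}[q_a]}{m^0_{\ell,a}[q_a]}\Bigr)_{a\in[H]}\Bigr).$$
Finally, let $\psi_{L+1}(x,m)=\kappa(h_L(x,m))$. Each $\psi_\ell$ depends only on $m_{<\ell}$. By (1) and induction, $h_\ell(x,m(\sigma))$ is the state in Definition 1. This proves the representation.

Fix $\mu$, and mark quantities evaluated at $\overline m=m(\mu)$ with a bar. These quantities are real, and
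$$\overline m^0_{\ell,a}[\overline q_a]\ge e^{-R^2},\qquad \|\overline m_{\ell,a}\|\le(1+R)e^{R^2/2}.$$
By (1) and Cauchy's estimate, $\phi$ is bounded and Lipschitz on the complex ball of radius $R+1$, with constant $e^{(R+2)^2/2}$. Likewise, $\kappa$ is $e^4$-Lipschitz on $\{\|\operatorname{Im}z\|\le1\}$.

Put $d_\ell=\|m_\ell-\overline m_\ell\|$ and $u_\ell=\sup_{x\in E}\|h_\ell(x,m)-h_\ell(x,\overline m)\|$, so that $u_0=0$. If $\Lambda u_{\ell-1}<1$, the queries, keys, and values move by at most $\Lambda u_{\ell-1}$. Hence
$$\|m_{\ell,a}[q_a]-\overline m_{\ell,a}[\overline q_a]\|\le e^{C(1+R^2)}(u_{\ell-1}+d_\ell).$$
When the right-hand side is at most $e^{-R^2}/2$, each denominator has modulus at least $e^{-R^2}/2$. The quotients then satisfy a bound of the same form.

It follows that there is $\Xi=e^{C_0(1+R^2)}\ge2$, with $C_0=C_0(\Lambda,H)$, such that $\|\psi_\ell(x,\overline m)\|\le\Xi$ and the following holds. If $u_{\ell-1}+d_\ell\le1/\Xi$, then every operation at level $\ell$ is evaluated inside its domain of holomorphy, and
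$$\|\psi_\ell(x,m)-\psi_\ell(x,\overline m)\|\le\Xi u_{\ell-1}\quad(\ell\le L+1),\qquad u_\ell\le\Xi(u_{\ell-1}+d_\ell)\quad(\ell\le L).$$

Take $\rho=\Xi^{-L-2}$. For $m\in\mathbb D$, induction gives
$$u_{\ell-1}+d_\ell\le\sum_{j\le\ell}\Xi^{\ell-j}d_j\le2\Xi^L\rho\le1/\Xi.$$
Assumption 2 therefore holds with $B=\Xi$ and $\lambda_{\ell j}=\Xi^{\ell-j+1}$. The recursion (4) gives $\Gamma_{\ell+1}\le7\Xi^2\Gamma_\ell$. Hence $\eta\ge\Xi^{-L-3}(7\Xi^2)^{-L}/8$, which has the stated form. ∎

**Lemma 19 (Dependence on the Weights).** *Fix an architecture as in Assumption 3 and a bounded set of real parameters. There are $r,C>0$ such that, for $\theta_0$ in this set, $\mu\in\mathcal P(E)$, and $x\in E$, the map $\theta\mapsto\mathfrak T_\theta(x;\mu)$ extends holomorphically to $\{\theta\in\mathbb C^P:\|\theta-\theta_0\|<r\}$. On this ball,*
$$\|\mathfrak T_\theta(x;\mu)-\mathfrak T_{\theta_0}(x;\mu)\|\le C\|\theta-\theta_0\|.$$
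*In particular, it is Lipschitz on bounded sets of real parameters, uniformly in $x$ and $\mu$.*

**Usage note.** Used in Corollary 10.

**Proof.** Proceed by induction over the operations of the network. The induction hypothesis is that every intermediate vector is holomorphic in $\theta$ and lies within $C\|\theta-\theta_0\|$ of its real value at $\theta_0$, uniformly in $x$ and $\mu$.

Under Assumption 3, each trainable weight is either added to a state or multiplies a uniformly bounded vector. These operations preserve the hypothesis, as do sums and fixed affine maps. Normalizations and activations preserve it for small $r$, by the proof of Lemma 16.

In an attention layer, the integrands are holomorphic, uniformly bounded, and within $C\|\theta-\theta_0\|$ of their values at $\theta_0$. The same holds for their integrals against $\mu$. The denominator is at least $e^{-R^2}$ at $\theta_0$, so division preserves the hypothesis after decreasing $r$. There are finitely many operations, and the claim follows. ∎
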